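\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\def\t{\theta}
\def\ut{\underline{\theta}}
\def\Xset{\mathsf{X}}
\def\PP{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\F{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\hatH{\widehat{H}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\aslim}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of the convergence of the Wang-Landau algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of Fort, Jourdain, Kuhn,
Leli\`evre and Stoltz on the almost-sure convergence of the Wang-Landau
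algorithm. We assume a bounded target density, a symmetric Metropolis proposal
density bounded away from zero, and deterministic step-sizes which are
square-summable but not summable. The proof needs no preliminary recurrence or
stability result, no Poisson equation, and no convergence theorem for
martingales or stochastic approximation. The same estimates give the law of
large numbers for the samples and, for regularly decaying step-sizes, the
central limit theorem for the weights.
\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL01} is an adaptive Monte Carlo method for
multimodal distributions, used in statistical physics and in computational
statistics. The state space is cut into finitely many strata, each of which
carries a weight. A Metropolis chain is run on the target density divided by
these weights, and every visit to a stratum raises its weight. The vector $\t_n$
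of normalized weights is meant to converge to the vector $\t_\star$ of the
probabilities of the strata, so that the chain ends up spending the same amount
of time in each of them.

\subsection{Earlier convergence analyses}

The vector $\t_n$ evolves in an open simplex $\Theta$, and the main obstacle to
a convergence proof has been to keep it away from the boundary. Liang, Liu and
Carroll~\cite{LLC07} enforce this by confining the weights to a compact set. The
variant in which the step-size is lowered at random ``flat histogram'' times is
studied in~\cite{AL10,JR14}, and is not considered here.

For deterministic step-sizes, convergence without any truncation was proved by
Fort, Jourdain, Kuhn, Leli\`evre and Stoltz~\cite[Theorem~3.3]{FJKLS}. Their
argument has three stages. The first and longest shows that $\t_n$ returns
infinitely often to a compact subset of $\Theta$, by a study of the excursions
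of the chain between its visits to the stratum of least weight. The second
controls the noise through a Poisson equation and martingale convergence. The
third applies the stability and convergence theorems of Andrieu, Moulines and
Priouret~\cite{AMP05}. The same scheme is used in~\cite{FJLS17} for the
nonlinear update with random non-increasing step-sizes, and in~\cite{FJLS18} for
partially biased variants. Dai and Liu~\cite{DL20} view the algorithm as a
stochastic gradient descent in the logarithms of the weights, and also rely
on~\cite{AMP05} for almost-sure convergence.

\subsection{Objectives and main results}

Our purpose is to prove the convergence theorem of~\cite{FJKLS}
(Theorem~\ref{theo:cvg} below) without any of these three stages. The target
density is assumed to be bounded, the symmetric proposal density to be bounded
away from zero, and the step-sizes $\gamma_n \in [0,1)$ to be deterministic with
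$\sum_n \gamma_n = \infty$ and $\sum_n \gamma_n^2 < \infty$.

The idea is to average the increments of the relative entropy $V(\t_n)$ of
$\t_\star$ with respect to $\t_n$, instead of the increments of $\t_n$. The
gradient of $V$ blows up at the boundary of $\Theta$, but the update is
multiplicative and cancels this singularity exactly: when the $n$-th sample
falls in stratum~$i$, the entropy changes by
$-\gamma_n(\t_\star(i)-\t_n(i)) + O(\gamma_n^2)$, uniformly over $\Theta$.
Moreover, the equilibrium mean of $\t_\star(i)-\t(i)$ is at least a constant
times $|\t-\t_\star|^2$, again over the whole of $\Theta$. The boundary
therefore needs no separate treatment, and one obtains
\[
\sum_{n \geq 1} \gamma_n \, \PE|\t_n-\t_\star|^2 < \infty .
\]
Since $\t_n$ moves by $O(\gamma_n)$ at each step, almost-sure convergence
follows in a few lines. The complete proof is in
Sections~\ref{proof:bias}--\ref{proof:cvg} and quotes no result from the
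literature.

The other theorems of~\cite{FJKLS} (recurrence, ergodicity and laws of large
numbers, central limit theorem) are then derived from the same estimates, under
the assumptions listed in Section~\ref{sec:cvg}. The only outside result used
for them is the martingale central limit theorem. Two hypotheses
of~\cite{FJKLS} are never needed: the monotonicity of the step-sizes, and the
lower bound on the target density (which is already absent
from~\cite{FJLS18}).

Several ingredients are borrowed, although each is proved here. The function
$V$, the expression of its mean drift, the uniform minorization of the kernels,
and the idea of measuring their regularity through ratios of weights all come
from~\cite{FJKLS}. Zhou and Bhatt~\cite{ZB05} had earlier used the expected
increment of an entropy, in an idealized model with exact draws and a constant
step-size. Weighted mean-square bounds that do not presuppose stability are
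familiar in stochastic optimization. The closest one is due to Karimi,
Miasojedow, Moulines and Wai~\cite{KMMW19}, who allow Markovian noise under
assumptions on the solution of a Poisson equation, with monotone and slowly
varying step-sizes. The telescoping argument in Section~\ref{proof:bias} is of a
kind commonly used for adaptive samplers (see \textit{e.g.}~\cite{AR05}), and
the deterministic fact used in Section~\ref{proof:cvg} is known from the
analysis of subgradient methods~\cite{AIS98}. Our contribution is to apply the
averaging to the entropy increment, globally on $\Theta$, and to observe that
these elementary tools then suffice.

\medskip

Section~\ref{sec:algo} defines the algorithm. The assumptions and the results
are stated in Section~\ref{sec:cvg}, and all the proofs are given in
Section~\ref{sec:proofs}.

\section{Description of the Wang-Landau algorithm}
\label{sec:algo}

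\subsection{Notation and preliminaries}

Let $\pi$ be a probability density with respect to a measure $\lambda$ on a
Polish space $\Xset$, and let $\Xset_1,\ldots,\Xset_d$ be a measurable partition
of $\Xset$ into $d \geq 2$ strata. Write $I(x)$ for the index of the stratum
containing $x$, and set
\[
\t_\star(i) = \int_{\Xset_i} \pi \, d\lambda, \qquad
\ut_\star = \min_{1 \leq i \leq d} \t_\star(i), \qquad
\Theta = \Big\{ \t \in (0,1)^d \, : \, \sum_{i=1}^d \t(i) = 1 \Big\}.
\]
To each $\t \in \Theta$ corresponds the biased probability density
\begin{equation}
\label{eq:pitheta}
\pi_\t(x) = \frac{\pi(x)}{Z_\t \, \t(I(x))}, \qquad
Z_\t = \sum_{i=1}^d \frac{\t_\star(i)}{\t(i)},
\end{equation}
which gives mass $\t_\star(i)/(Z_\t\,\t(i))$ to $\Xset_i$. The Euclidean norm is
denoted by $|\cdot|$.

\subsection{The algorithm with deterministic adaption}

Let $\{\gamma_n, n \geq 1\}$ be a deterministic sequence in $[0,1)$ and, for
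$\t \in \Theta$, let $P_\t$ be a Markov kernel which leaves $\pi_\t \, d\lambda$
invariant. The algorithm starts from $(\t_0,X_0) \in \Theta \times \Xset$. With
$\F_n = \sigma(\t_0,X_0,\ldots,X_n)$, its $n$-th iteration has two steps.
\begin{enumerate}
\item[(1)] Conditionally on $\F_{n-1}$, the sample $X_n$ is drawn from
  $P_{\t_{n-1}}(X_{n-1},\cdot)$.
\item[(2)] For $1 \leq i \leq d$, the new weight is
\begin{equation}
\label{eq:update}
\t_n(i) = \t_{n-1}(i)\big(1+\gamma_n Y_n(i)\big), \qquad
Y_n(i) = \un_{\Xset_i}(X_n) - \t_{n-1}(I(X_n)).
\end{equation}
\end{enumerate}
As $|Y_n(i)| \leq 1$ and $\sum_i \t_{n-1}(i)Y_n(i) = 0$, the vector $\t_n$ stays
in $\Theta$. The rule~\eqref{eq:update} is the one analyzed in~\cite{FJKLS}. It
is the linearization in $\gamma_n$ of the standard rule
\begin{equation}
\label{eq:NL}
\t_n(i) = \t_{n-1}(i) \,
\frac{1+\gamma_n \un_{\Xset_i}(X_n)}{1+\gamma_n \t_{n-1}(I(X_n))} ,
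\end{equation}
and all the statements and proofs below apply to either rule. We take
$(\t_0,X_0)$ deterministic. The corollary and the theorems of
Section~\ref{sec:cvg} extend to random initial values by conditioning on $\F_0$
and dominated convergence.

\section{Convergence of the Wang-Landau algorithm}
\label{sec:cvg}

\subsection{Assumptions and an averaging estimate}

The assumptions bear on the target, the kernels and the step-sizes.

\begin{description}
\item[A1] $\sup_\Xset \pi < \infty$ and $\ut_\star > 0$.
\item[A2] $P_\t$ is the Metropolis kernel with target $\pi_\t \, d\lambda$ and
  proposal kernel $q(x,y)\lambda(dy)$, where $q$ is symmetric and
  $\inf_{\Xset^2} q > 0$.
\item[A3] The deterministic step-sizes $\gamma_n \in [0,1)$ satisfy
\[
\text{a) } \lim_n \gamma_n = 0, \qquad
\text{b) } \sum_n \gamma_n = \infty, \qquad
\text{c) } \sum_n \gamma_n^2 < \infty .
\]
\end{description}
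Explicitly, A2 says that for bounded measurable $\varphi$,
\begin{equation}
\label{eq:MH}
P_\t\varphi(x) = \varphi(x) + \int_\Xset \big(\varphi(y)-\varphi(x)\big)
\alpha_\t(x,y) \, q(x,y) \, \lambda(dy), \qquad
\alpha_\t(x,y) = 1 \wedge \frac{\pi_\t(y)}{\pi_\t(x)},
\end{equation}
with $\alpha_\t(x,y)=1$ if $\pi(x)=0$. The assumptions A1--A3 of~\cite{FJKLS}
are the above together with $\inf_\Xset \pi>0$ and the monotonicity of
$\{\gamma_n, n \geq 1\}$.

We equip $\Theta$ with the distance
\[
\delta(\t,\t') = \max_{1 \leq i \leq d} \big|\ln \t(i) - \ln \t'(i)\big|,
\]
which satisfies $|\t(i)-\t'(i)| \leq \delta(\t,\t')$ for all $i$. Let $\Lc$ be
the space of measurable functions $f : \Theta \times \Xset \to \mathbb{R}$ for
which
\[
\|f\|_\infty = \sup_{\t,\,x}|f(\t,x)| \qquad \text{and} \qquad
\Lip(f) = \sup_{\t \neq \t',\, x} \frac{|f(\t,x)-f(\t',x)|}{\delta(\t,\t')}
\]
are finite. For $f \in \Lc$, set
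\[
\bar f(\t) = \int_\Xset f(\t,x) \, \pi_\t(x) \, \lambda(dx), \qquad
Pf(\t,x) = \int_\Xset f(\t,y) \, P_\t(x,dy).
\]
The next proposition, proved in Section~\ref{proof:bias}, allows one to replace
$f(\t_n,X_n)$ by $\bar f(\t_n)$ inside an expectation, wherever $\t_n$ may be in
$\Theta$.

\begin{prop}
\label{prop:bias}
Assume A1, A2 and A3a. There is $r \in (0,1)$ such that, for every $f \in \Lc$,
there is a constant $C$ for which, for all $0 \leq m \leq n$,
\[
\Big| \PE\big[ f(\t_n,X_n) - \bar f(\t_n) \,\big|\, \F_m \big] \Big|
\leq C \big( r^{n-m} + \beta_n \big), \qquad \text{where} \quad
\beta_n = \sum_{j=1}^n r^{n-j}\gamma_j .
\]
\end{prop}

\subsection{Mean-square estimate and recurrence of the weight sequence}

Consider the relative entropy
\[
V(\t) = \sum_{i=1}^d \t_\star(i) \ln \frac{\t_\star(i)}{\t(i)},
\]
which is non-negative by Jensen's inequality. In Section~\ref{proof:main} we
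apply Proposition~\ref{prop:bias} to its increments and obtain the central
estimate of this paper.

\begin{prop}
\label{prop:main}
Assume A1, A2 and A3a. There is a constant $C$ such that, for all $N \geq 1$,
\begin{equation}
\label{eq:main}
\sum_{n=1}^N \gamma_n \, \PE|\t_n-\t_\star|^2
\leq C \Big( 1 + V(\t_0) + \sum_{n=1}^N \gamma_n^2 \Big).
\end{equation}
\end{prop}

The recurrence theorem \cite[Theorem~3.2]{FJKLS} is an immediate consequence,
although it is not used in the sequel.

\begin{coro}
\label{coro:rec}
Assume A1, A2 and A3a. Then $\limsup_n \min_i \t_n(i) > 0$ almost surely. If A3b
also holds, then $\liminf_n |\t_n-\t_\star| = 0$ almost surely.
\end{coro}

\subsection{Convergence of the weight sequence}

The main theorem is deduced from~\eqref{eq:main} in Section~\ref{proof:cvg}. It
contains \cite[Theorem~3.3]{FJKLS}.

\begin{theo}
\label{theo:cvg}
Assume A1, A2 and A3. Then $\t_n$ converges almost surely to $\t_\star$.
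\end{theo}

\subsection{Ergodicity and law of large numbers for the samples}

The next statement, proved in Section~\ref{proof:LLN}, contains
\cite[Theorems~3.4 and~3.5]{FJKLS}. It describes the limiting behavior of the
samples, and shows how averages under $\pi$ are recovered by reweighting.

\begin{theo}
\label{theo:LLN}
Assume A1, A2 and A3, and let $\varphi : \Xset \to \mathbb{R}$ be bounded and
measurable. Then
\begin{align}
\label{eq:LLN1}
\PE[\varphi(X_n)] &\longrightarrow \int_\Xset \varphi \, \pi_{\t_\star} \, d\lambda,
& \frac1n \sum_{k=1}^n \varphi(X_k) &\aslim \int_\Xset \varphi \, \pi_{\t_\star} \, d\lambda, \\
\label{eq:LLN2}
d \, \PE\big[\t_n(I(X_n)) \, \varphi(X_n)\big] &\longrightarrow \int_\Xset \varphi \, \pi \, d\lambda,
& \frac dn \sum_{k=1}^n \t_n(I(X_k)) \, \varphi(X_k) &\aslim \int_\Xset \varphi \, \pi \, d\lambda .
\end{align}
\end{theo}

\subsection{Central limit theorem for the weight sequence}

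To describe the fluctuations, we ask that the step-sizes decay regularly.
\begin{description}
\item[A4] The $\gamma_n$ are positive, and
  $\gamma_n^{-1}\ln(\gamma_n/\gamma_{n+1})$ converges to some
  $\kappa \in [0,2/d)$.
\end{description}
Let $H(\t,x)$ be the vector with components
$H_i(\t,x) = \t(i)\big(\un_{\Xset_i}(x)-\t(I(x))\big)$, and let
$\hatH = \sum_{k \geq 0} P^k(H-\bar H)$. This series converges
by~\eqref{eq:decay} below. The following result is proved in
Section~\ref{proof:CLT}.

\begin{theo}
\label{theo:CLT}
Assume A1, A2, A3 and A4. Then $\gamma_n^{-1/2}(\t_n-\t_\star)$ converges in
distribution to the centered Gaussian law with covariance matrix
$\frac{d}{2-d\kappa}\,U_\star$, where
\[
U_\star = \int_\Xset \Big( \hatH \hatH^T - (P\hatH)(P\hatH)^T \Big)(\t_\star,x)
\, \pi_{\t_\star}(x) \, \lambda(dx).
\]
\end{theo}

The two cases of \cite[Theorem~3.6]{FJKLS} are $\kappa=0$, and
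$\kappa = 1/\gamma_\star$ with $\gamma_\star>d/2$.

\section{Proofs}
\label{sec:proofs}

The constants $C$, and those implied by $O(\cdot)$, are deterministic and
independent of the time indices. They may change from line to line. Under A3a we
have $\sup_n \gamma_n<1$. Taking logarithms in~\eqref{eq:update}
or~\eqref{eq:NL} thus gives
\begin{equation}
\label{eq:log}
\ln \frac{\t_n(i)}{\t_{n-1}(i)} = \gamma_n Y_n(i) + O(\gamma_n^2),
\qquad \text{and hence} \qquad \delta(\t_n,\t_{n-1}) \leq C\gamma_n .
\end{equation}
This is all that we use about the update rule.

\subsection{Proof of Proposition~\ref{prop:bias}}
\label{proof:bias}

\paragraph{Two properties of the kernels.}
Since $Z_\t \, \t(i) \geq \t_\star(i)$, every density $\pi_\t$ is bounded by
$M = \sup_\Xset\pi/\ut_\star$. Hence $\alpha_\t(x,y) \geq \pi_\t(y)/M$. With
$\rho = \inf_{\Xset^2} q/M > 0$, it follows that
\[
R_\t(x,dy) = P_\t(x,dy) - \rho \, \pi_\t(y) \, \lambda(dy)
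\]
is a non-negative kernel of total mass $1-\rho$. In particular $\rho \leq 1$.

Next, let $\delta = \delta(\t,\t')$. When $\t$ is replaced by $\t'$, the
quantities $\pi_\t(y)$ and $\alpha_\t(x,y)$ are multiplied by at least
$e^{-2\delta} \geq 1-2\delta$, and the same holds with $\t$ and $\t'$ exchanged.
Therefore $\int|\pi_\t-\pi_{\t'}| \, d\lambda = 2\int(\pi_\t-\pi_{\t'})^+ d\lambda
\leq 4\delta$ and $|\alpha_\t-\alpha_{\t'}| \leq 2\delta$. By~\eqref{eq:MH}, for
bounded measurable $\varphi$,
\begin{equation}
\label{eq:lip}
|P_\t\varphi - P_{\t'}\varphi| \leq 4\delta \sup_\Xset|\varphi|, \qquad
|R_\t\varphi - R_{\t'}\varphi| \leq 8\delta \sup_\Xset|\varphi| .
\end{equation}
These bounds show in particular that $\bar f$ and $Pf$ belong to $\Lc$ whenever
$f$ does.

\paragraph{Contraction.}
Set $f_k = P^k(f-\bar f)$. By invariance, $f_k(\t,\cdot)$ has mean zero under
$\pi_\t$, so that $f_{k+1}(\t,x) = \int f_k(\t,y) R_\t(x,dy)$. Consequently,
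\[
\|f_{k+1}\|_\infty \leq (1-\rho)\|f_k\|_\infty, \qquad
\Lip(f_{k+1}) \leq (1-\rho)\Lip(f_k) + 8\|f_k\|_\infty .
\]
At each step, $\Lip(f_k) + (16/\rho)\|f_k\|_\infty$ is thus multiplied by at
most $r = 1-\rho/2$, and
\begin{equation}
\label{eq:decay}
\|f_k\|_\infty + \Lip(f_k) \leq C r^k .
\end{equation}

\paragraph{Telescoping.}
For $m \leq j \leq n$, let $S_j = \PE[f_{n-j}(\t_j,X_j) \,|\, \F_m]$. The
quantity to be bounded is $|S_n|$, and $|S_m| \leq Cr^{n-m}$. For $j>m$, the
conditional law of $X_j$ given $\F_{j-1}$ is $P_{\t_{j-1}}(X_{j-1},\cdot)$, so
$S_{j-1} = \PE[f_{n-j}(\t_{j-1},X_j) \,|\, \F_m]$. By~\eqref{eq:log}
and~\eqref{eq:decay}, $|S_j-S_{j-1}| \leq Cr^{n-j}\gamma_j$. Summing over $j$
ends the proof. \qed

\subsection{Proofs of Proposition~\ref{prop:main} and Corollary~\ref{coro:rec}}
\label{proof:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The function
\[
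F(\t,x) = \t_\star(I(x)) - \t(I(x))
\]
belongs to $\Lc$, and $\sum_i \t_\star(i)Y_n(i) = F(\t_{n-1},X_n)$. By the two
parts of~\eqref{eq:log},
\[
V(\t_{n-1}) - V(\t_n) = \gamma_n F(\t_{n-1},X_n) + O(\gamma_n^2)
= \gamma_n F(\t_n,X_n) + O(\gamma_n^2).
\]
Sum over $n$, use $V(\t_N) \geq 0$, take expectations and apply
Proposition~\ref{prop:bias} with $m=0$:
\begin{equation}
\label{eq:sum}
\sum_{n=1}^N \gamma_n \, \PE\big[\bar F(\t_n)\big]
\leq V(\t_0) + C\sum_{n=1}^N \gamma_n(\gamma_n + r^n + \beta_n)
\leq V(\t_0) + C\Big(1+\sum_{n=1}^N\gamma_n^2\Big).
\end{equation}
The last step uses $2\gamma_n\gamma_j \leq \gamma_n^2+\gamma_j^2$, which gives
$\sum_{n \leq N}\gamma_n\beta_n \leq (1-r)^{-1}\sum_{n \leq N}\gamma_n^2$.

It remains to bound $\bar F$ from below. By~\eqref{eq:pitheta},
$\bar F(\t) = \chi/Z_\t$, where
\[
\chi = \sum_{i=1}^d \frac{\t_\star(i)^2}{\t(i)} - 1
= \sum_{i=1}^d \frac{(\t_\star(i)-\t(i))^2}{\t(i)} \geq |\t-\t_\star|^2 .
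\]
The first expression of $\chi$ shows that $\ut_\star Z_\t \leq 1+\chi$. Since
$t \mapsto t/(1+t)$ is increasing and $|\t-\t_\star|^2 \leq 2$, we get
\[
\bar F(\t) \geq \ut_\star \, \frac{\chi}{1+\chi}
\geq \frac{\ut_\star}{3} \, |\t-\t_\star|^2 \qquad \text{for all } \t \in \Theta.
\]
Inserting this in~\eqref{eq:sum} gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:rec}]
If $\sum_n\gamma_n<\infty$, then $\delta(\t_n,\t_0)$ is bounded
by~\eqref{eq:log}, so the weights stay away from $0$. Otherwise, the right-hand
side of~\eqref{eq:main} is $o(\sum_{n \leq N}\gamma_n)$, so
$\liminf_n \PE|\t_n-\t_\star|^2=0$. By Fatou's lemma,
$\liminf_n|\t_n-\t_\star|=0$ almost surely, and then
$\limsup_n\min_i\t_n(i) \geq \ut_\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:cvg}}
\label{proof:cvg}

Let $a_n = |\t_n-\t_\star|^2$. By~\eqref{eq:main} and A3c, the series
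$\sum_n\gamma_na_n$ has finite expectation, and is therefore almost surely
finite. By~\eqref{eq:log}, $|a_n-a_{n-1}| \leq C\gamma_n$, so that
\[
|a_n^2-a_{n-1}^2| \leq 2a_n|a_n-a_{n-1}| + |a_n-a_{n-1}|^2
\leq C(\gamma_na_n+\gamma_n^2).
\]
Almost surely the right-hand side is summable, so $a_n^2$ converges, and so does
$a_n$. The limit is $0$ because $\sum_n\gamma_na_n<\infty$ while
$\sum_n\gamma_n=\infty$. \qed

\medskip

The proof of the main theorem is now complete. The last two subsections deal
with the complementary results.

\subsection{Proof of Theorem~\ref{theo:LLN}}
\label{proof:LLN}

Let $f \in \Lc$ and $\xi_k = f(\t_k,X_k)-\bar f(\t_k)$. These variables are
uniformly bounded, so Proposition~\ref{prop:bias} gives
$|\PE[\xi_m\xi_k]| \leq C(r^{k-m}+\beta_k)$ for $m \leq k$. Expanding the square,
we obtain, for any finite family of deterministic numbers $w_k \geq 0$,
\begin{equation}
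\label{eq:L2}
\PE\Big[\Big(\sum_k w_k\xi_k\Big)^2\Big]
\leq C\Big(\sum_k w_k\Big)\Big(\max_k w_k + \sum_k w_k\beta_k\Big).
\end{equation}
Note also that $\beta_k \to 0$, and that $\bar f(\t_k) \to \bar f(\t_\star)$
almost surely by Theorem~\ref{theo:cvg}.

Take $f(\t,x)=\varphi(x)$. Proposition~\ref{prop:bias} gives $\PE[\xi_n] \to 0$,
and the first limit in~\eqref{eq:LLN1} follows by dominated convergence. By A3c
and the Cauchy-Schwarz inequality,
$\sum_{k \leq n}\beta_k \leq C\sum_{k \leq n}\gamma_k \leq C\sqrt n$. Hence,
by~\eqref{eq:L2}, the second moment of $n^{-1}\sum_{k=1}^n\xi_k$ is
$O(n^{-1/2})$. This is summable along $n=\ell^3$, so the averages tend to $0$
almost surely along the cubes. They do so along all integers, because the
$\xi_k$ are bounded and $(\ell+1)^3/\ell^3 \to 1$. This proves the second limit
in~\eqref{eq:LLN1}.

In~\eqref{eq:LLN2}, Theorem~\ref{theo:cvg} allows us to replace $\t_n$ by
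$\t_\star$. It then suffices to apply~\eqref{eq:LLN1} to
$x \mapsto d\,\t_\star(I(x))\varphi(x)$, since
$d\,\t_\star(I(x))\,\pi_{\t_\star}(x)=\pi(x)$. \qed

\subsection{Proof of Theorem~\ref{theo:CLT}}
\label{proof:CLT}

We follow the classical method, which reduces Markovian noise to martingale
noise by adding a corrector (see \textit{e.g.}~\cite{BMP90}). Two facts are
needed. First, if $c>0$ and $y_n \geq 0$, then
\begin{equation}
\label{eq:chung}
y_n \leq (1-c\gamma_n)y_{n-1} + o(\gamma_n) \ \text{ for large } n
\qquad \Longrightarrow \qquad y_n \to 0 .
\end{equation}
Indeed, for each $\varepsilon>0$, eventually
$(y_n-\varepsilon)^+ \leq (1-c\gamma_n)(y_{n-1}-\varepsilon)^+$, and
$\sum_n\gamma_n=\infty$.

The second is the martingale central limit theorem
\cite[Corollary~3.1]{HH80}, in the following special case. Let $\zeta_{n,k}$,
$1 \leq k \leq n$, be real $\F_k$-measurable variables with
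$\PE[\zeta_{n,k}|\F_{k-1}]=0$ and $|\zeta_{n,k}| \leq c_n$, for constants
$c_n \to 0$. If $\sum_k\PE[\zeta_{n,k}^2|\F_{k-1}]$ converges in probability to
a constant $v \geq 0$, then $\sum_k\zeta_{n,k}$ converges in distribution to
$\mathcal{N}(0,v)$.

\paragraph{A linear recursion.}
The components of $H$ are in $\Lc$, and so are those of $\hatH$
by~\eqref{eq:decay}. We have $H-\bar H = \hatH-P\hatH$ and,
by~\eqref{eq:pitheta}, $\bar H(\t) = (\t_\star-\t)/Z_\t$. Set
\[
u_n = P\hatH(\t_n,X_n), \qquad e_n = \hatH(\t_{n-1},X_n)-u_{n-1}.
\]
Both sequences are uniformly bounded, and $\PE[e_n|\F_{n-1}]=0$.
By~\eqref{eq:log}, $P\hatH(\t_{n-1},X_n) = u_n+O(\gamma_n)$, and
\[
\t_n-\t_{n-1} = \gamma_nH(\t_{n-1},X_n)+O(\gamma_n^2)
= \gamma_n\big(\bar H(\t_{n-1})+e_n+u_{n-1}-u_n\big)+O(\gamma_n^2).
\]
Assumption A4 gives $\gamma_{n-1}/\gamma_n = 1+\kappa\gamma_n+o(\gamma_n)$.
Since $Z_\t \geq 1$, the vector
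$W_n = \gamma_n^{-1/2}(\t_n-\t_\star+\gamma_nu_n)$ therefore satisfies, for
$n \geq 2$,
\begin{equation}
\label{eq:W}
W_n = (1-b_n\gamma_n)W_{n-1}+\sqrt{\gamma_n}\,e_n+O(\gamma_n^{3/2}),
\quad \text{where} \quad
1-b_n\gamma_n = \Big(1-\frac{\gamma_n}{Z_{\t_{n-1}}}\Big)
\sqrt{\frac{\gamma_{n-1}}{\gamma_n}} .
\end{equation}
The random scalars $b_n$ are uniformly bounded. By Theorem~\ref{theo:cvg} and
$Z_{\t_\star}=d$, they converge almost surely to $b = 1/d-\kappa/2 \in (0,1/2]$.
As $\sqrt{\gamma_n}\,u_n \to 0$, it is enough to show that $W_n$ converges in
distribution to $\mathcal{N}(0,U_\star/(2b))$.

\paragraph{The recursion with constant coefficient.}
Let $G_0=0$ and $G_n = (1-b\gamma_n)G_{n-1}+\sqrt{\gamma_n}\,e_n$, that is,
\[
G_n = \sum_{k=1}^n \sqrt{w_{n,k}} \; e_k, \qquad
w_{n,k} = \gamma_k\prod_{j=k+1}^n(1-b\gamma_j)^2 .
\]
We have $w_{n,k} \leq \gamma_k$, and $w_{n,k} \to 0$ for fixed $k$, so
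$\max_k w_{n,k} \to 0$. The numbers $s_n = \sum_k w_{n,k}-1/(2b)$ satisfy
$s_n = (1-b\gamma_n)^2s_{n-1}+b\gamma_n^2/2$, so $\sum_k w_{n,k} \to 1/(2b)$
by~\eqref{eq:chung}. It follows that $\sup_n\PE|G_n|^2<\infty$, and that
$\sum_k w_{n,k}z_k \to z/(2b)$ for any sequence $z_k \to z$.

Now $\PE[e_ke_k^T|\F_{k-1}] = \Xi(\t_{k-1},X_{k-1})$, where
$\Xi = P(\hatH\hatH^T)-(P\hatH)(P\hatH)^T$. The entries of $\Xi$ are in $\Lc$,
because this space is stable under products and under $P$. By invariance,
$\bar\Xi(\t_\star)=U_\star$. From~\eqref{eq:L2} and the almost-sure convergence
of $\bar\Xi(\t_k)$ to $U_\star$, we deduce that
$\sum_k w_{n,k}\,\Xi(\t_{k-1},X_{k-1}) \to U_\star/(2b)$ in probability. The
martingale central limit theorem, applied to each linear form in $G_n$, shows
that $G_n$ converges in distribution to $\mathcal{N}(0,U_\star/(2b))$.

\paragraph{Comparison.}
By~\eqref{eq:W},
\[
W_n-G_n = (1-b_n\gamma_n)(W_{n-1}-G_{n-1})+\gamma_n(b-b_n)G_{n-1}+O(\gamma_n^{3/2}),
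\]
and $\PE|(b-b_n)G_{n-1}| \to 0$ by the Cauchy-Schwarz inequality and dominated
convergence. Fix $m$, and let $\Omega_m$ be the event that $b_n \geq b/2$ for
all $n \geq m$. For large $n$, we have
$0 \leq 1-b_n\gamma_n \leq 1-b\gamma_n/2$ on $\Omega_m$. Thus
$y_n = \PE[|W_n-G_n|\un_{\Omega_m}]$ tends to $0$ by~\eqref{eq:chung}. Since
$\PP(\Omega_m) \to 1$ as $m \to \infty$, the difference $W_n-G_n$ tends to $0$
in probability, and the theorem follows. \qed

\end{document}
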